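# DIFFUSION LIMITS FOR A CENTERED RANDOM WALK MODEL WITH HÖLDER STATE-DEPENDENT NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the random walk with state-dependent Markov noise of Boué, Hernández-Hernández, and Ellis when its averaged drift vanishes. The transition densities are bounded above and below, and the increments are bounded and nondegenerate. Let $\gamma$, $\alpha$, and $\beta\in[1,2]$ be the Hölder exponents, in the state, of the transition density, the invariant density, and the increment. We prove that if $\gamma+\min\{\alpha,\beta/2\}>1$, then the diffusively rescaled walk converges, from almost every starting point, to a diffusion whose drift is in general a distribution. It converges from every starting point if $\gamma>1/2$ or if the increment does not depend on the state. Whenever $\gamma+\min\{\alpha,\beta/2\}<1$, there are models in which the walk is superdiffusive or is trapped.

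**Key words.** stochastic algorithms, state-dependent noise, diffusion approximation, distributional drift, exit times

**AMS subject classifications.** 60F17, 60J60, 60F10

## 1. Introduction.

This paper deals with a random walk driven by a Markov noise whose transition law depends on the position of the walk. Such walks describe recursive algorithms with constant gain $1/n$. Boué, Hernández-Hernández, and Ellis [2] proved a large deviation principle for the first $n$ steps; see also [5] and, for decreasing gains, [10]. The rate function is computed from the "fixed $x$" process, in which the position is held constant, and the transition density need only be continuous in the position.

Suppose that every fixed $x$ process has mean increment zero. The rate function then vanishes only at the constant path, and one expects the walk to need $n^2$ steps to move. Does it diffuse on that time scale, and do the fixed $x$ processes still determine how? The classical formula for the limiting drift contains a derivative of the transition kernel, so it gives no answer for the kernels allowed in [2]. We answer the question for Hölder kernels and nondegenerate increments. The answer involves the regularity of three different objects, and the regularity of the increment counts only half.

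**The model.** Let $\mathcal S$ be a Polish space with a probability measure $\vartheta$. Let $p(d\zeta|x,\xi)=\tilde p^x(\xi,\zeta)\vartheta(d\zeta)$ be a stochastic kernel on $\mathcal S$ given $\mathbb R^d\times\mathcal S$, and let $b$ map $\mathbb R^d\times\mathcal S$ into $\mathbb R^d$. Both $\tilde p$ and $b$ are jointly measurable. Under $P_{x,\xi}$ we have $X_0^n=x$, $Z_0^n=\xi$, and

$$X_{j+1}^n\doteq X_j^n+\frac1n\,b(X_j^n,Z_{j+1}^n),\qquad j\ge0,$$

where $Z_{j+1}^n$ has law $p(\cdot|X_j^n,Z_j^n)$ given the past. Let $\hat X^n$ be the piecewise linear path with $\hat X^n(j/n^2)=X^n_j$.

For $0<\nu\le1$, let $\mathcal H^\nu$ be the space of bounded $\nu$-Hölder functions of $x$. For $1<\nu\le2$, it consists of the bounded functions with gradient in $\mathcal H^{\nu-1}$. The norm is written $\|\cdot\|_\nu$. For functions that also have noise arguments, the norm is required to be bounded uniformly in them.

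*Hypothesis* H.1. There are exponents $0<\gamma\le\alpha<1$ and $1\le\beta\le2$ with the following properties.

(a) $b\in\mathcal H^\beta$.

(b) $\tilde p\in\mathcal H^\gamma$, and $0<a\le\tilde p^x(\xi,\zeta)\le A<\infty$ for all $x,\xi,\zeta$.

(c) The invariant law $\pi_x(d\zeta)=q(x,\zeta)\vartheta(d\zeta)$ of $p(\cdot|x,\cdot)$ satisfies $q\in\mathcal H^\alpha$.

*Hypothesis* H.2. There is $c>0$ such that for all $x,y\in\mathbb R^d$

$$\int b(x,\zeta)\,\pi_x(d\zeta)=0,\qquad\int\langle y,b(x,\zeta)\rangle^2\,\vartheta(d\zeta)\ge c|y|^2.$$

Part (b) implies that $\pi_x$ exists and is unique, that $a\le q\le A$, and that (c) holds with $\alpha=\gamma$ (Lemma A.1). The case $\beta=1$, $\alpha=\gamma$ thus corresponds to the hypothesis of [2], with global constants and a Hölder modulus. The results are governed by

$$\kappa\doteq\min\{\alpha,\beta/2\},\qquad\theta\doteq\gamma+\kappa .$$

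For smooth coefficients, diffusion limits follow from the perturbed test function method [12, 13]. For fully coupled stochastic differential equations they were obtained by Pardoux and Veretennikov [14]. Röckner and Xie [15] weakened the assumptions, but in the regime corresponding to ours the fast coefficients still have a Hölder derivative in the slow variable. Rough divergence form limits are known for lattice chains that are reversible [16] or have a suitable cycle decomposition [3]. Our walk has neither structure, and we know of no earlier diffusion limit for it with a nondifferentiable kernel.

The difficulty is that the Poisson equation leaves an error of order $n^{-1-\gamma}$ at each step. Over $n$ steps these errors can be bounded term by term, which leads to the exponent above $1/2$ in central limit theorems such as [8]. Over $n^2$ steps that bound diverges for every $\gamma<1$, and one has to find cancellations.

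## 2. The main theorems.

Let $P_x$ be the transition operator of the fixed $x$ process, and define

$$u(x,\cdot)\doteq\sum_{k\ge1}P_x^k\,b(x,\cdot),\qquad D_{ik}(x)\doteq\int b_i\big(u_k+\tfrac12b_k\big)\,d\pi_x .$$

These functions belong to $\mathcal H^\gamma$, and $D$ is uniformly elliptic (Lemma A.1). For $\nabla f\in\mathcal H^\gamma$ define the distribution

$$\mathcal Lf\doteq\sum_i\int\Big\{(qb_i)\diamond\partial_i\langle u,\nabla f\rangle+\frac12\sum_k(qb_ib_k)\diamond\partial_i\partial_kf\Big\}\,d\vartheta. \tag{2.1}$$

When $\alpha+\gamma>1$, the symbol $\diamond$ denotes Young's product [17] of a function in $\mathcal H^\alpha$ with a derivative of a function in $\mathcal H^\gamma$. When $\alpha+\gamma<1$, it denotes a truncated product that serves only in proofs. Both are defined in (A.2). Let $\mathcal D\doteq\{f\in\mathcal H^{1+\gamma}:\mathcal Lf\in\mathcal H^\gamma\}$.

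THEOREM 2.1. *Assume Hypotheses* H.1 *and* H.2, *and let $\theta>1$.*

(a) *For every $x$ there is a unique law $Q_x$ on $\mathcal C([0,\infty):\mathbb R^d)$ under which $X(0)=x$ and $f(X(t))-\int_0^t\mathcal Lf(X(s))\,ds$ is a martingale for all $f\in\mathcal D$.*

(b) *For Lebesgue almost every $x$ and every $\xi$, the law of $\hat X^n$ under $P_{x,\xi}$ converges weakly to $Q_x$. If $\gamma>1/2$, or if $b$ does not depend on $x$, this holds for every $x$.*

(c) *Given $g\in\mathcal H^\gamma$ and a sufficiently large $\lambda$, for almost every $x$ and every $\xi$*

$$\int_0^\infty e^{-\lambda t}\Big(E_{x,\xi}\,g(\hat X^n(t))-E^{Q_x}g(X(t))\Big)dt=O(n^{1-\theta}).$$

Below the threshold, the same exponent limits how far the walk can depart from diffusive behavior. Let $\tau^n\doteq\min\{j:|X_j^n-X_0^n|\ge1\}$.

THEOREM 2.2. *Assume Hypotheses* H.1 *and* H.2, *and let $\theta<1$. Suppose that $\kappa\le1/2$ (as holds when $\beta=1$) or that $b$ does not depend on $x$. Then there are $c,C>0$ such that for all large $n$ and all $x,\xi$*

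$$c\,n^{1+\theta}\le E_{x,\xi}\,\tau^n\le\exp(Cn^{1-\theta}).$$

THEOREM 2.3. *The following examples exist with $d=1$ and compact $\mathcal S$, and satisfy Hypotheses* H.1 *and* H.2.

(a) *For $0<\gamma\le\alpha<1$ there are models with $b=\pm1$ independent of $x$, so that we may take $\beta=2$ and $\theta=\alpha+\gamma$. The increments of each fixed $x$ process are independent symmetric signs from the second step on. The models can be chosen so that:*

- *if $\theta<1$, then $\hat X^n(1)\to\infty$ in probability and $E_{x,\xi}\tau^n\le Cn^{1+\theta}$ for all $x,\xi$; in a second model, $E_{0,\xi}\tau^n\ge\exp(cn^{1-\theta})$ for large $n$;*
- *if $\theta=1$, then $\hat X^n$ does not converge in law from any starting point;*
- *if $\theta>1$, then the order $n^{1-\theta}$ in Theorem* 2.1(c) *is attained.*

(b) *If $\gamma+\beta/2<1$, there is a model with two noise states and Lipschitz $q$, symmetric under reflection in the origin, with the following property. Along a sequence $n=n_k$, for every $x\le0$ and every $\xi$,*

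$$P_{x,\xi}\Big\{X_j^n\le2^{1-k}\text{ for all }j\le\exp\big(n^{1-\gamma-\beta/2}/\log n\big)\Big\}\to1 .$$

*In particular, the conclusion of Theorem* 2.1(b) *fails.*

*Remarks.*

(1) If $b$ is only known to be Lipschitz and nothing extra is known about $q$, then under Hypothesis H.2 the diffusion limit holds for $\gamma>1/2$ and can fail for $\gamma\le1/2$.

(2) If $q$ is Lipschitz and $b\in\mathcal H^2$, then Theorem 2.1 applies for every $\gamma>0$. This covers a roughly tuned sampler with a fixed target law.

(3) Leibniz's rule gives

$$\mathcal Lf=\operatorname{div}(D\nabla f)+\langle B,\nabla f\rangle,\qquad B_k=-\int\big\{u_k\operatorname{div}(qb)+\tfrac12\operatorname{div}(qb_kb)\big\}\,d\vartheta .$$

The distribution $B$ is a bounded function when $q$ is Lipschitz.

(4) The models in Theorem 2.3(a) satisfy the assumptions of [2], and they have the same rate function as the simple random walk. Their anomalous motion is therefore invisible to the large deviation principle.

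(5) We do not decide the boundary case $\gamma+\beta/2=1<\gamma+\alpha$. Nor do we know whether the null set in Theorem 2.1(b) can be nonempty.

Section 3 shows that $f(X_m^n)$, corrected by a sum of values of a mollification of $\mathcal Lf$, is close to a martingale. The error is estimated through the $L^2$ norm of a Feynman–Kac operator, in the spirit of the superexponential estimates for particle systems [11]. Sections 4 and 5 deduce Theorems 2.1 and 2.2 by Zvonkin's change of variables [18], which was adapted to distributional drifts in [7]. Section 6 contains the examples. The analytic lemmas are in the appendices.

## 3. Proof of a martingale approximation.

From now on $n$ is large, $\varepsilon\doteq1/n$, $\eta\doteq\varepsilon^\kappa$, and we omit the superscript from $X_j^n$ and $Z_j^n$. Constants may depend on the model and on fixed test functions, but not on $n,m,x,\xi$. Note that

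$$\varepsilon\le\varepsilon^\alpha\le\eta,\qquad\varepsilon^{1+\alpha}+\varepsilon^\beta\le2\eta^2. \tag{3.1}$$

Fix a real, even Schwartz function $\varphi$ of integral $1$ whose Fourier transform vanishes for $|k|\ge1/\|b\|_\infty$. Write $h_\varepsilon(x)\doteq\int h(x-\varepsilon z)\varphi(z)\,dz$. For $h\in\mathcal H^\nu$ with $\nu\le1$, we have $|h_\varepsilon-h|\le C\varepsilon^\nu$ and $|\nabla h_\varepsilon|\le C\varepsilon^{\nu-1}$.

For a function $F$ on $\mathbb R^d\times\mathcal S$ put

$$TF(x,\zeta)\doteq F(x+\varepsilon b(x,\zeta),\zeta),\qquad\delta F\doteq TF-F,\qquad PF(x,\cdot)\doteq P_xF(x,\cdot).$$

The transition operator of $(X_j,Z_j)$ is $PT$. The map $x\mapsto x+\varepsilon b(x,\zeta)$ is a bi-Lipschitz bijection with Jacobian $\mathcal J=1+\varepsilon\operatorname{div}b+O(\varepsilon^2)$ almost everywhere. The function $\Delta\doteq\mathcal J\,Tq-q$ measures the failure of $dx\,\pi_x(d\zeta)$ to be invariant.

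For a function $\Gamma(x,\zeta)$ and a number $r>0$, both depending on $n$, we write $\Gamma\in\mathcal N(r)$ if there is a measurable $v(x,\zeta)$ with $|v|\le Cr$ such that, almost everywhere,

$$|\Gamma|\le Cr,\qquad\Big|\int(\Gamma-\delta v)(x,\zeta)\,\vartheta(d\zeta)\Big|\le Cr\eta. \tag{3.2}$$

This class is closed under addition. If $w\in\mathcal H^\alpha$ and $|v|\le Cr$, then

$$w\,\delta v=\delta(wv)+O(r\eta), \tag{3.3}$$

so $w\,\delta v\in\mathcal N(r)$. Lemma B.1(c) shows that $\Delta\in\mathcal N(\eta)$. This is the only place where the exponent $\beta$ is used.

Let $E_x$ denote expectation when $X_0=x$ and $Z_0$ has law $\pi_x$. On nonnegative functions of $(Z_1,Z_2,\dots)$ we have $E_{x,\xi}\le(A/a)E_x$.

PROPOSITION 3.1. *Suppose that $|G|\le C\eta$ and $qG\in\mathcal N(\eta)$. Then for every ball $\mathcal B$ of radius $1$ and every $m\ge1$*

$$\int_{\mathcal B}E_x\exp\Big\{\sum_{j<m}G(X_j,Z_{j+1})\Big\}\,dx\le Cm^{d/2}e^{Cm\eta^2}.$$

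*Proof.* The function $\Gamma\doteq2qG-\Delta$ belongs to $\mathcal N(\eta)$. Take $v$ as in (3.2) and let $v_0(x)\doteq\int v\,d\vartheta$. Replacing $G$ by $G-\frac12\delta v_0$ changes the exponent by a telescoping sum of size $O(\eta)$. By (3.3), it allows us to replace $v$ by $v-qv_0$. We may therefore assume that

$$\int v(x,\zeta)\,\vartheta(d\zeta)=0\quad\text{for all }x. \tag{3.4}$$

Let $\|\cdot\|$ be the norm of $L^2(dx\,\pi_x(d\zeta))$, and put $\bar F(x)\doteq\int F\,d\pi_x$. With $c_0\doteq a/(2A)$, define

$$\mathcal E(F)\doteq\|F\|^2+c_0\|F-\bar F\|^2 .$$

Since $p(\cdot|x,\xi)\ge2c_0\pi_x$, a variance under $p(\cdot|x,\xi)$ is at least $2c_0$ times the variance under $\pi_x$. Hence $\|PH\|^2\le\|H\|^2-2c_0\|H-\bar H\|^2$ for any $H$. Also $\overline{PH}=\bar H$ and $\|PH-\bar H\|\le\|H-\bar H\|$. Therefore

$$\mathcal E(PH)\le\|H\|^2-c_0\|H-\bar H\|^2. \tag{3.5}$$

Now let $\|F\|=1$ and $H\doteq e^GTF$. Double integrals below are with respect to $dx\,\vartheta(d\zeta)$. A change of variables gives $1=\iint(TF)^2(q+\Delta)$, and so

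$$\|H\|^2=1+\iint(TF)^2\,\Gamma+O(\eta^2).$$

Put $\omega\doteq\|F-\bar F\|+\|H-\bar H\|$. The functions $TF$, $T\bar F$, and $\bar H$ have bounded norms and are within $C(\omega+\eta)$ of one another. Their squares are thus within $C(\omega+\eta)$ of one another in $L^1$. Writing $\simeq$ for equality up to $C\eta(\omega+\eta)$, we obtain

$$\iint(TF)^2\Gamma\simeq\iint\bar H^2\,\Gamma\simeq\iint\bar H^2\,Tv\simeq\iint T(\bar F^2v)\simeq\iint\bar F^2v=0 .$$

The second step uses (3.2) and (3.4), the fourth uses $\mathcal J=1+O(\varepsilon)$, and the last uses (3.4) again. Consequently

$$\|H\|^2\le1+C\eta\omega+C\eta^2\le\mathcal E(F)+c_0\|H-\bar H\|^2+C\eta^2 .$$

Together with (3.5) and homogeneity, this proves $\mathcal E(Pe^GTF)\le(1+C\eta^2)\,\mathcal E(F)$ for every $F$. Hence $\|(Pe^GT)^m\|\le Ce^{Cm\eta^2}$.

Finally, let $F$ be the indicator of $\mathcal B'\times\mathcal S$, where $\mathcal B'$ is concentric with $\mathcal B$ and has radius $1+m\varepsilon\|b\|_\infty$. For $x\in\mathcal B$, the expectation in the statement is the $\pi_x$-mean of $(Pe^GT)^mF$. Since $\|F\|\le Cm^{d/2}$, the Cauchy–Schwarz inequality completes the proof. □

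Suppose now that $\alpha+\gamma\ne1$ and $\nabla f\in\mathcal H^\gamma$. The function $f$ itself may be unbounded. Define

$$M_m\doteq\varepsilon\sum_{j<m}\big\langle\nabla f(X_j),\,b(X_j,Z_{j+1})+u(X_j,Z_{j+1})-u(X_j,Z_j)\big\rangle .$$

By Lemma A.1 this is a martingale with increments $O(\varepsilon)$. Define $R_m$ and $e_m$ by

$$f(X_m)=f(x)+M_m+\varepsilon^2\sum_{j<m}(\mathcal Lf)_\varepsilon(X_j)+R_m, \tag{3.6}$$

$$e_m\doteq\varepsilon+m\varepsilon^{1+\theta}+\varepsilon^{1+\gamma-\kappa}\log n .$$

PROPOSITION 3.2. *For almost every $x$ there is $n_0$ such that for $n\ge n_0$ and all $\xi$*

$$E_{x,\xi}|R_m|\le Ce_m\quad(m\le n^3),\qquad P_{x,\xi}\{|R_m|>Ce_m\text{ for some }m\le n^3\}\le\frac1n. \tag{3.7}$$

*If $\kappa\le1/2$, or if $b$ does not depend on $x$, this holds for every $x$, with $n_0$ independent of $x$.*

*Proof.* Put $h\doteq\langle u,\nabla f\rangle$, $r\doteq\varepsilon^{1+\gamma}$, and

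$$S\doteq\delta f-\varepsilon\langle b,\nabla f\rangle+\varepsilon\,\delta h-\varepsilon^2(\mathcal Lf)_\varepsilon .$$

Summing the increments of $f(X_j)+\varepsilon h(X_j,Z_j)$ gives

$$R_m=\sum_{j<m}S(X_j,Z_{j+1})+\varepsilon\big[h(x,\xi)-h(X_m,Z_m)\big]. \tag{3.8}$$

By part (b) and then part (a) of Lemma B.1, the function $q(\delta f-\varepsilon\langle b,\nabla f\rangle+\varepsilon\,\delta h)$ differs by an element of $\mathcal N(r)$ from $\varepsilon^2Y$, where

$$Y\doteq\sum_i\Big\{qb_i\,\partial_ih_\varepsilon+\frac12\sum_kqb_ib_k\,\partial_i(\partial_kf)_\varepsilon\Big\}.$$

We have $|\varepsilon^2Y|\le Cr$, and Lemma A.2(b) gives $\int Y\,d\vartheta=(\mathcal Lf)_\varepsilon+O(\varepsilon^{\alpha+\gamma-1})$. Thus $\varepsilon^2(Y-q(\mathcal Lf)_\varepsilon)$ satisfies (3.2) with $v=0$. It follows that $|S|\le Cr$ and $qS\in\mathcal N(r)$.

Apply Proposition 3.1 to $G=\pm(\eta/r)S$. The function

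$$\Psi_m(x)\doteq E_x\exp\Big\{\frac\eta r\Big|\sum_{j<m}S(X_j,Z_{j+1})\Big|\Big\}$$

then has integral at most $Cm^{d/2}e^{Cm\eta^2}$ over each unit ball. By Chebyshev's inequality and the Borel–Cantelli lemma for Lebesgue measure, almost every $x$ satisfies

$$\Psi_m(x)\le n^Ce^{Cm\eta^2}\quad\text{for all }m\le n^3 \tag{3.9}$$

once $n$ is large. Note that $r\eta=\varepsilon^{1+\theta}$ and $r/\eta=\varepsilon^{1+\gamma-\kappa}$. The first bound in (3.7) now follows from (3.8), (3.9), and Jensen's inequality. The second follows from Chebyshev's inequality and a union bound.

For the last assertion, let $K$ be the Lipschitz constant of $b$. In both of the stated cases $K\varepsilon\le C\eta^2$. Let $|y-x|\le\varrho\doteq n^{-5/\gamma}e^{-K\varepsilon m}$. Walks started at $x$ and $y$ and driven by the same noise sequence stay within $n^{-5/\gamma}$ of each other for $m$ steps. By Hypothesis H.1, the two densities of $(Z_1,\dots,Z_m)$ then have ratio at most $\exp(Cmn^{-5})\le C$.

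The function $S$ is $\gamma$-Hölder at distances up to $1$, uniformly in $n$; for its last term, use (A.3). Since $\eta/r\le n^2$, the two exponents differ by at most $Cmn^{-3}\le C$. Therefore $\Psi_m(x)\le C\Psi_m(y)$. Averaging over $y$ costs a factor $C\varrho^{-d}\le n^Ce^{Cm\eta^2}$, which gives (3.9) for every $x$. □

We call $x$ *regular for $f$* if (3.7) holds for all large $n$.

## 4. Proof of the diffusion limit.

In this section we prove Theorem 2.1. Since $\theta>1$, we have $\alpha+\gamma>1$. Since $\kappa<1$,

$$e_m\le C(1+t)\,\varepsilon^{\theta-1}\quad\text{for }m\le n^2t. \tag{4.1}$$

We begin with uniqueness. For $g\in\mathcal H^\gamma$ and $\lambda\ge\lambda_0$, Lemma A.3 provides $f\in\mathcal D$ with $\lambda f-\mathcal Lf=g$. If a process $X$ has the martingale property of part (a) for this $f$, then

$$\int_0^\infty e^{-\lambda t}Eg(X(t))\,dt=Ef(X(0)). \tag{4.2}$$

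Let $\mathcal D_0$ be the countable family of these functions $f$, as $\lambda$ ranges over the integers above $\lambda_0$ and $g$ over a countable measure determining subset of $\mathcal H^\gamma$. A bounded right-continuous function of $t$ is determined by its Laplace transform at those integers. So the initial law of a solution of the martingale problem for $\mathcal D_0$ determines its one-dimensional laws. By [6, Theorem 4.4.2 and Corollary 4.4.3], that martingale problem has at most one solution for each initial law.

Next we prove tightness. By (A.3) and Lemma A.3, for large $\lambda$ we can solve $\lambda U_k-\mathcal LU_k=\mathcal Lx_k$, $k=1,\dots,d$, with $U\in\mathcal H^{1+\gamma}$ and $\|\nabla U\|_\infty\le1/2$. The map $\Phi(x)\doteq x+U(x)$ satisfies

$$\mathcal L\Phi=\lambda U,\qquad\tfrac12|x-y|\le|\Phi(x)-\Phi(y)|\le\tfrac32|x-y|. \tag{4.3}$$

Let $\mathcal R$ be the set of points regular for all components of $\Phi$ and all members of $\mathcal D_0$. It has full measure. Fix $x\in\mathcal R$. By (3.6), (3.7), and (4.1), $\Phi(\hat X^n)$ is the sum of an interpolated martingale, a uniformly Lipschitz path, and an error tending to zero in probability, locally uniformly. Burkholder's inequality gives $E|M_m-M_l|^4\le C\varepsilon^4(m-l)^2$. Hence $\{\hat X^n\}$ is tight, and every limit $X$ satisfies

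$$E|X(t)-X(s)|^4\le C|t-s|^2\quad\text{for }|t-s|\le1. \tag{4.4}$$

If $x$ is regular for $f\in\mathcal D$, then $|(\mathcal Lf)_\varepsilon-\mathcal Lf|\le C\varepsilon^\gamma\le C\varepsilon^{\theta-1}$, and so for $t\le n$

$$E_{x,\xi}\Big|f(\hat X^n(t))-f(x)-\int_0^t\mathcal Lf(\hat X^n(s))\,ds-M_{\lfloor n^2t\rfloor}\Big|\le C(1+t)\,\varepsilon^{\theta-1}. \tag{4.5}$$

Every limit therefore has the martingale property for $f$. For $x\in\mathcal R$, it follows that $\hat X^n$ converges in law to the unique solution $Q_x$ of the martingale problem for $\mathcal D_0$.

Now let $x$ and $f\in\mathcal D$ be arbitrary. Choose points $x_l\in\mathcal R$, regular for $f$, with $x_l\to x$. The laws $Q_{x_l}$ are tight by (4.4), and any limit solves the martingale problem for $\mathcal D_0\cup\{f\}$ from $x$. By uniqueness this limit does not depend on $f$. This proves part (a) and the first assertion of part (b).

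If $b$ does not depend on $x$, then $\mathcal R=\mathbb R^d$ by Proposition 3.2. If $\gamma>1/2$, we may use Hypothesis H.1 with $\beta=1$. This changes neither $\mathcal L$ nor $\mathcal D$, and it gives $\kappa=1/2$ and $\theta>1$. So again $\mathcal R=\mathbb R^d$, and part (b) is proved.

For part (c), take $f$ with $\lambda f-\mathcal Lf=g$ and let $x$ be regular for $f$. The expectation of $f(\hat X^n(t))-f(x)-\int_0^t\mathcal Lf(\hat X^n(s))\,ds$ is bounded by the right side of (4.5) for $t\le n$, and by $C(1+t)$ for $t>n$. Integration against $\lambda e^{-\lambda t}dt$ gives

$$\int_0^\infty e^{-\lambda t}E_{x,\xi}\,g(\hat X^n(t))\,dt=f(x)+O(\varepsilon^{\theta-1}).$$

Comparison with (4.2) completes the proof. □

## 5. The case $\theta<1$.

We now prove Theorem 2.2. Here $\kappa\ge\gamma$: this is clear if $\kappa=\alpha$, and otherwise $\kappa\ge1/2>\gamma$. We may therefore replace $\alpha$ by $\kappa$, so that $\alpha+\gamma<1$. Lemma A.3 applies to the truncated operator $\mathcal L$ and again provides $\Phi$ satisfying (4.3). By Proposition 3.2, from every starting point and with probability at least $1-1/n$,

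$$|\Phi(X_m)-\Phi(x)-M_m|\le C\big(m\varepsilon^{1+\theta}+\varepsilon^{1-\theta+2\gamma}\log n\big)\quad\text{for all }m\le n^3. \tag{5.1}$$

For $m\le cn^{1+\theta}$ with $c$ small, the right side is less than $1/4$. The maximum of $|M_m|$ over this range tends to zero in probability by Doob's inequality, uniformly in $x$ and $\xi$. By (4.3), $\tau^n>cn^{1+\theta}$ with probability tending to one. This is the lower bound.

For the upper bound, let $M$ be the martingale associated with $\Phi_1$. Since $|\nabla\Phi_1|\ge1/2$, Lemma A.1 gives $EM_m^2\ge cm\varepsilon^2$. Also $EM_m^4\le Cm^2\varepsilon^4$. Hölder's inequality then gives $EM_m^+=\frac12E|M_m|\ge c\varepsilon\sqrt m$. By the Paley–Zygmund inequality there is $c_1>0$ with

$$P_{x,\xi}\{M_m\ge2c_1\varepsilon\sqrt m\}\ge2c_1 .$$

Take $m\doteq\lfloor c_2n^{2\theta}\rfloor$, with $c_2$ so small that the right side of (5.1) is at most $c_1\varepsilon\sqrt m$ for large $n$. In $m$ steps from any state, $\Phi_1(X_j)$ then increases by at least $cn^{\theta-1}$ with probability at least $c_1$.

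Since $\Phi_1$ oscillates by at most $3$ on a unit ball, $l\doteq\lceil Cn^{1-\theta}\rceil$ consecutive such increases force the walk out of the ball. The Markov property gives $E_{x,\xi}\tau^n\le lm\,c_1^{-l}\le\exp(Cn^{1-\theta})$. □

## 6. Two examples.

*Proof of Theorem* 2.3(a). In this example the noise retains a trace of the previous position of the walk. Let $\mathcal S\doteq\{-1,1\}\times(\mathbb R/2\pi\mathbb Z)$ with uniform $\vartheta$, and let $b(x,(s,\omega))\doteq s$. For a set $\mathcal K$ of powers of $2$ and $\nu\in\{\alpha,\gamma\}$, put

$$F_\nu(t)\doteq c\sum_{N\in\mathcal K}N^{-\nu}\cos Nt,$$

with $c>0$ chosen so that $|F_\nu|\le1/4$. Splitting the sum at $N=1/|t-t'|$ shows that $F_\nu\in\mathcal H^\nu$. Let

$$\Xi(y)\doteq\frac1{2\pi}\int_0^{2\pi}F_\alpha(t)F_\gamma(t+y)\,dt=\frac{c^2}2\sum_{N\in\mathcal K}N^{-\theta}\cos Ny .$$

Given a Lipschitz function $\chi$ with $|\chi|\le1$, define

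$$\tilde p^x\big((s,\omega),(s',\omega')\big)\doteq\big[1+F_\alpha(x+\omega')\big]\Big[1+s'\chi(x)\big(\Xi(0)-F_\gamma(x+\omega)\big)\Big].$$

The invariant density is $q=1+F_\alpha(x+\omega)$, and both hypotheses hold.

Write $Z_j=(s_j,\omega_j)$. For $j\ge1$, the conditional density of $\omega_j$ given $s_1,\dots,s_j$ is $1+F_\alpha(X_{j-1}+\cdot)$. Since $F_\gamma$ has mean zero and $\Xi$ is even,

$$E[s_{j+1}\mid s_1,\dots,s_j]=\chi(X_j)\big[\Xi(0)-\Xi(X_j-X_{j-1})\big]=\chi(X_j)\,\mu_n, \tag{6.1}$$

where

$$\mu_n\doteq\frac{c^2}2\sum_{N\in\mathcal K}N^{-\theta}\big(1-\cos(N/n)\big).$$

For the fixed $x$ process the bracket in (6.1) is zero, so $s_2,s_3,\dots$ are independent symmetric signs. For the walk with $\chi\equiv1$, they are independent signs of mean $\mu_n$.

If $\theta\ne1$, take $\mathcal K=\{1,2,4,\dots\}$. Splitting the sum at $N=n$ gives $\mu_n\asymp n^{-\theta}$.

Suppose $\theta<1$. For $\chi\equiv1$, the assertions follow from Chebyshev's inequality and Wald's identity. For $\chi(x)=-\sin x$, the process $\exp(c'n\mu_n|X_j|)$ is a supermartingale while $1/2\le|X_j|\le1$, if $c'$ is small. A walk within $1/n$ of $\pm3/4$ therefore exits $(-1,1)$ before returning to $[-1/2,1/2]$ with probability at most $\exp(-cn^{1-\theta})$. A union bound over times gives the lower bound on $E_{0,\xi}\tau^n$.

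Suppose $\theta>1$ and $\chi\equiv1$. The limit is Brownian motion. Each step after the first has characteristic function $\cos\varepsilon+i\mu_n\sin\varepsilon$ at the point $1$. Hence, for $g(y)=\sin(y-x)$, the integral in Theorem 2.1(c) is asymptotic to $n\mu_n/(\lambda+\frac12)^2\asymp n^{1-\theta}$.

If $\theta=1$, take $\chi\equiv1$ and $\mathcal K=\{2^{k^2}:k\ge1\}$. Since $(1-\cos y)/y\le\min\{y,2/y\}$, the sequence $n\mu_n$ tends to $\frac{c^2}2(1-\cos1)$ along $n=2^{k^2}$ and to $0$ along $n=2^{k^2+k}$. The corresponding limits are Brownian motions with different drifts. □

*Proof of Theorem* 2.3(b). In this example an oscillation of $b$ nearly resonates with the step length, and the walk comes to prefer one phase of the oscillation. Let $\mathcal S\doteq\{-1,1\}$ with uniform $\vartheta$. For functions $\sigma$ and $\rho$ bounded by $1/5$, set

$$b(x,s)\doteq s+\sigma(x),\qquad\tilde p^x(s,s')\doteq1+s'\Big\{\frac{\rho(x)}{1+\rho(x)}\,b(x,s)-\sigma(x)\Big\}.$$

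Then $q=1-s\sigma$, Hypothesis H.2 holds, $P_xb=\rho b/(1+\rho)$, and $u=\rho b$.

Let $\chi$ be smooth, supported in $(1,2)$, and equal to $1$ on $[5/4,7/4]$. Put $n_k\doteq\lceil\exp(4^k)\rceil$ and $N_k\doteq(2\pi+n_k^{-\beta/2})n_k$. For $x\ge0$ and a large $k_0$, define

$$\sigma(x)\doteq-\sum_{k\ge k_0}\chi(2^kx)\,n_k^{-\beta}\sin N_kx,\qquad\rho(x)\doteq-\sum_{k\ge k_0}\chi(2^kx)\,n_k^{-\gamma}\sin N_kx .$$

Extend $\sigma$ to be odd and $\rho$ to be even, which makes the model symmetric. The terms have disjoint supports, and bounded norms in $\mathcal H^\beta$ and $\mathcal H^\gamma$ respectively. So Hypothesis H.1 holds and $q$ is Lipschitz. We take $\alpha=\beta/2$, so that $\eta=n^{-\beta/2}$ and $\theta=\gamma+\beta/2$.

Let $n=n_k$, and suppose that $X_j$ lies in $I_k\doteq2^{-k}[4/3,5/3]$. The cutoff then equals $1$ at both $X_j$ and $X_{j+1}$. Write $\phi_j\doteq N_kX_j$ and $b'\doteq b(X_j,Z_{j+1})$. Modulo $2\pi$,

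$$\phi_{j+1}-\phi_j=\eta b'-2\pi\eta^2\sin\phi_j .$$

Let $Y_j\doteq nX_j+u(X_j,Z_j)$. Its increment is a martingale difference plus

$$\big(\rho(X_{j+1})-\rho(X_j)\big)b'+\rho(X_{j+1})\big(\sigma(X_{j+1})-\sigma(X_j)\big)=-n^{-\theta}\big(\cos\phi_j+O(\eta)\big).$$

Thus, with $E_j$ denoting expectation given the past,

$$E_j[Y_{j+1}-Y_j]=-n^{-\theta}(\cos\phi_j+o(1)),\qquad(Y_{j+1}-Y_j)^2=1+o(1). \tag{6.2}$$

All terms $o(1)$ are uniform as $k\to\infty$.

The corrected phase $\tilde\phi_j\doteq\phi_j+\eta u(X_j,Z_j)$ has increment $\eta(Y_{j+1}-Y_j)-2\pi\eta^2\sin\phi_j$ modulo $2\pi$. For smooth $2\pi$-periodic $\psi$, Taylor's formula and (6.2) give

$$E_j\big[\psi(\tilde\phi_{j+1})-\psi(\tilde\phi_j)\big]=\eta^2\big(\mathcal A\psi(\phi_j)+o(1)\big),\qquad\mathcal A\psi\doteq\tfrac12\psi''-2\pi\sin\phi\;\psi' .$$

The invariant density of $\mathcal A$ is proportional to $e^{4\pi\cos\phi}$, and under it $\cos\phi$ has a mean $c_*>0$. We can therefore choose $\psi$ with $\mathcal A\psi=\cos\phi-c_*$. The process $W_j\doteq Y_j+n^{-\gamma}\eta^{-1}\psi(\tilde\phi_j)$ then satisfies

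$$E_j[W_{j+1}-W_j]=-n^{-\theta}(c_*+o(1)),\qquad|W_{j+1}-W_j|\le2,\qquad W_j-nX_j=o(2^{-k}n).$$

For small $c'$, the process $\exp(c'n^{-\theta}W_j)$ is a supermartingale until the walk leaves $I_k$. From within $2/n$ of the midpoint of $I_k$, the probability of leaving to the right is thus at most $\exp(-c2^{-k}n^{1-\theta})$. Since $2^{-k}\ge(\log n)^{-1/2}$, a union bound over times proves the stated limit.

For $x<0$, every limit of $\hat X^{n_k}$ therefore stays in $(-\infty,0]$. On the other hand, by Remark (3), $\mathcal Lf=(Df')'+Bf'$ with $B$ bounded. This operator generates a regular diffusion on the line, which crosses the origin with positive probability. □

## Appendix A. Properties of $q$, $u$, and $\mathcal L$.

LEMMA A.1. *Assume parts* (a) *and* (b) *of Hypothesis* H.1, *and Hypothesis* H.2. *Then $q,u,D\in\mathcal H^\gamma$ and $u-P_xu=P_xb$. Moreover, $\langle y,D(x)y\rangle$ and the variance of $\langle y,(b+u)(x,\cdot)\rangle$ under $p(\cdot|x,\xi)$ are both at least $c|y|^2$.*

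*Proof.* On bounded functions, the operator $P_x-a\vartheta$ has norm $1-a$. Hence $V_x\doteq(I-P_x+a\vartheta)^{-1}$ exists, and by the resolvent identity it is $\gamma$-Hölder in operator norm. The unique invariant law is $\pi_x=a\vartheta V_x$, and $q(x,\zeta)=\int\tilde p^x(\xi,\zeta)\pi_x(d\xi)$.

The series for $u$ converges geometrically because $\pi_xb=0$. Its sum is the unique bounded solution of $u-P_xu=P_xb$ with $\pi_xu=0$, namely $(I-\pi_x)V_xP_xb$. This proves the regularity assertions.

Put $v\doteq\langle y,b+u\rangle$, so that $P_xv=\langle y,u\rangle$. Since $\langle y,b\rangle=v-P_xv$, Hypothesis H.2 gives $c|y|^2\le(1+A)^2\operatorname{Var}_\vartheta v$. The variance of $v$ under $p(\cdot|x,\xi)$ is at least $a\operatorname{Var}_\vartheta v$. Its $\pi_x$-average is $\pi_x(v^2-(P_xv)^2)=2\langle y,Dy\rangle$. □

The product in (2.1) is defined by a version of Bony's decomposition [1]. Let $w\in\mathcal H^\alpha$ and $h\in\mathcal H^\gamma$, with $\alpha+\gamma\ne1$. Write $w^k\doteq w_{2^{-k}}$, $h^k\doteq h_{2^{-k}}$, and $\partial=\partial_i$. Then

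$$w^{k+1}\partial h^{k+1}-w^k\partial h^k=\partial\big[w^k(h^{k+1}-h^k)\big]+\Omega_k, \tag{A.1}$$

where

$$\Omega_k\doteq(w^{k+1}-w^k)\partial h^{k+1}-(h^{k+1}-h^k)\partial w^k=O(2^{k(1-\alpha-\gamma)}).$$

Set $\Omega\doteq w^0\partial h^0+\sum_{k\ge0}\Omega_k$ if $\alpha+\gamma>1$, and $\Omega\doteq0$ if $\alpha+\gamma<1$. Define

$$w\diamond\partial h\doteq\partial\sum_{k\ge0}w^k(h^{k+1}-h^k)+\Omega. \tag{A.2}$$

When $\alpha+\gamma>1$, this is the distributional limit of $w^k\partial h^k$. Fix $\gamma'\in(0,\gamma)$, with $\alpha+\gamma'>1$ in that case.

LEMMA A.2. (a) *We have $w\diamond\partial h=\partial(wh-\Pi)+\Omega$, where $\Pi$ is bilinear in $(w,h)$ and $\|\Pi\|_\alpha+\|\Omega\|_\infty\le C\|w\|_\alpha\|h\|_{\gamma'}$.*

(b) *We have $|(w\diamond\partial h)_\varepsilon-w\,\partial h_\varepsilon|\le C\|w\|_\alpha\|h\|_\gamma\,\varepsilon^{\alpha+\gamma-1}$.*

*Proof.* (a) Summation by parts gives $\Pi=w^0h^0+\sum_kh^{k+1}(w^{k+1}-w^k)$. Up to a factor $C\|w\|_\alpha\|h\|_\infty$, the $k$th term is bounded by $2^{-k\alpha}$ and its gradient by $2^{k(1-\alpha)}$. Splitting the sum at $2^{-k}\asymp|x-y|$ gives the Hölder bound. The bound on $\Omega$ follows from the estimate of $\Omega_k$ with $\gamma'$ in place of $\gamma$.

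(b) Choose $l$ with $2^{-l}\asymp\varepsilon$ and sum (A.1) over $k<l$. In both cases of the definition,

$$w\diamond\partial h=w^l\partial h^l+\partial\sum_{k\ge l}w^k(h^{k+1}-h^k)+O(\varepsilon^{\alpha+\gamma-1}).$$

Mollify at scale $\varepsilon$ and evaluate at $x$, moving the outer derivative onto $\varphi$. For $k\ge l$ we have $|w^k(x-\varepsilon z)-w(x)|\le C\varepsilon^\alpha(1+|z|)$. Replacing every $w^k$ by the constant $w(x)$ therefore costs $O(\varepsilon^{\alpha+\gamma-1})$. After this replacement the sum telescopes, and the expression equals $w(x)\partial h_\varepsilon(x)$. □

Since $\alpha\ge\gamma$, applying part (a) to (2.1) gives linear operators $J_0$ and $J_1$ with

$$\mathcal Lf=\operatorname{div}(D\nabla f+J_1f)+J_0f,\qquad\|J_1f\|_\gamma+\|J_0f\|_\infty\le C\|\nabla f\|_{\gamma'}. \tag{A.3}$$

LEMMA A.3. *There is $\lambda_0$ such that for $\lambda\ge\lambda_0$, bounded $g_0$, and a vector field $g_1\in\mathcal H^\gamma$, the equation $\lambda f-\mathcal Lf=g_0+\operatorname{div}g_1$ has a solution $f\in\mathcal H^{1+\gamma}$ with*

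$$\|f\|_{1+\nu}\le C\lambda^{-(\gamma-\nu)/2}\big(\|g_0\|_\infty+\|g_1\|_\gamma\big),\qquad\nu\in\{\gamma',\gamma\}. \tag{A.4}$$

*Proof.* First replace $\mathcal L$ by $\operatorname{div}(D\nabla)$. For $\lambda=1$ the result is classical. The energy estimate with weights $e^{-c|x-x_0|}$ gives a unique solution that is uniformly locally in $H^1$. Local boundedness and the interior $C^{1,\gamma}$ estimate for divergence form equations [9, sections 8.6 and 8.11] then give (A.4). The constant depends only on $d$, $\gamma$, $\|D\|_\gamma$, and the ellipticity.

For $\lambda>1$, put $\ell\doteq\lambda^{-1/2}$ and normalize the data to have norm $1$. Replace $g_1$ by $g_1-(g_1)_\ell$ and $g_0$ by $g_0+\operatorname{div}(g_1)_\ell$. Then $|g_1|\le C\ell^\gamma$ and $|g_0|\le C\ell^{\gamma-1}$. The function $f(\ell\,\cdot)$ solves the equation with $\lambda=1$, matrix $D(\ell\,\cdot)$, and data $\ell^2g_0(\ell\,\cdot)$ and $\ell g_1(\ell\,\cdot)$. These data have norm $O(\ell^{1+\gamma})$, and scaling back gives (A.4).

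Call this solution $G_\lambda(g_0,g_1)$. By (A.3), the map $f\mapsto G_\lambda(g_0+J_0f,\,g_1+J_1f)$ is a contraction of $\mathcal H^{1+\gamma'}$ with constant $1/2$ for large $\lambda$. Its fixed point solves the full equation and satisfies (A.4). □

## Appendix B. Differences and derivatives.

The walk may be confined to a lattice, so a small derivative need not average out along it. The next lemma expresses the errors in Taylor's formula as differences along actual steps. This is the reason for restricting the Fourier support of $\varphi$.

LEMMA B.1. (a) *If $w\in\mathcal H^\alpha$ and $h\in\mathcal H^\nu$ with $0<\nu<1$, then $w\,(\delta h-\varepsilon\langle b,\nabla h_\varepsilon\rangle)\in\mathcal N(\varepsilon^\nu)$.*

(b) *If $f$ depends only on $x$ and $\nabla f\in\mathcal H^\gamma$, then*

$$q\Big(\delta f-\varepsilon\langle b,\nabla f\rangle-\frac\varepsilon2\langle b,\delta\nabla f\rangle\Big)\in\mathcal N(\varepsilon^{1+\gamma}).$$

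(c) $\Delta\in\mathcal N(\eta)$.

*Proof.* For $|y|\le\|b\|_\infty$ define $\psi_y$ through its Fourier transform,

$$\hat\psi_y(k)\doteq\hat\varphi(k)\,\frac{i\langle y,k\rangle}{e^{i\langle y,k\rangle}-1}.$$

The quotient is smooth on the support of $\hat\varphi$, where $|\langle y,k\rangle|\le1$. Thus $\psi_y$ and $\nabla_y\psi_y$ are real Schwartz functions, uniformly in $y$. Moreover,

$$\int\psi_y(z)\,dz=1,\qquad\int z\,\psi_y(z)\,dz=\frac y2,\qquad\psi_y(z+y)-\psi_y(z)=\langle y,\nabla\varphi(z)\rangle .$$

Suppressing $\zeta$, put $H(x,y)\doteq\int h(x-\varepsilon z)\psi_y(z)\,dz$. The last identity gives

$$H(x+\varepsilon y,y)-H(x,y)=\varepsilon\langle y,\nabla h_\varepsilon(x)\rangle. \tag{B.1}$$

(a) Let $V(x,y)\doteq H(x,y)-h(x)=\int[h(x-\varepsilon z)-h(x)]\psi_y(z)\,dz$. Then $|V|+|\nabla_yV|\le C\varepsilon^\nu$. Put $v(x,\zeta)\doteq V(x,b(x,\zeta))$. Since $|\delta b|\le C\varepsilon$, (B.1) with $y=b(x,\zeta)$ gives

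$$\delta h-\varepsilon\langle b,\nabla h_\varepsilon\rangle=-\delta v+O(\varepsilon^{1+\nu}).$$

Now apply (3.3).

(b) Take $h=f$ in (B.1), and this time let

$$V(x,y)\doteq H(x,y)-f(x)+\frac\varepsilon2\langle y,\nabla f(x)\rangle=\int\big[f(x-\varepsilon z)-f(x)+\varepsilon\langle z,\nabla f(x)\rangle\big]\psi_y(z)\,dz .$$

Then $|V|+|\nabla_yV|\le C\varepsilon^{1+\gamma}$, and as before

$$\delta f-\varepsilon\langle b,\nabla f_\varepsilon\rangle-\frac\varepsilon2\langle b,\delta\nabla f\rangle=-\delta v+O(\varepsilon^{2+\gamma}).$$

Multiply by $q$ and apply (3.3). The remaining term $\varepsilon q\langle b,\nabla f_\varepsilon-\nabla f\rangle$ is $O(\varepsilon^{1+\gamma})$ and has $\vartheta$-mean zero by Hypothesis H.2.

(c) We have $\Delta=\delta q+\varepsilon q\operatorname{div}b+O(\varepsilon^{1+\alpha})$. By part (a) and (3.1), it suffices to treat $\varepsilon(\langle b,\nabla q_\varepsilon\rangle+q\operatorname{div}b)$, which is $O(\eta)$. We use the commutator of DiPerna and Lions [4]:

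$$\begin{aligned}
\operatorname{div}(qb)_\varepsilon-\langle b,\nabla q_\varepsilon\rangle&=\int q(x-\varepsilon z)\Big\langle\frac{b(x-\varepsilon z)-b(x)}\varepsilon,\nabla\varphi(z)\Big\rangle dz\\
&=q\operatorname{div}b+O(\varepsilon^\alpha+\varepsilon^{\beta-1}).
\end{aligned}$$

For $\beta>1$ the last step follows from Taylor's formula and integration by parts. For $\beta=1$ it holds because both sides are bounded.

By Hypothesis H.2, $\operatorname{div}(qb)_\varepsilon$ has $\vartheta$-mean zero. Therefore

$$\varepsilon\int\big(\langle b,\nabla q_\varepsilon\rangle+q\operatorname{div}b\big)\,d\vartheta=O(\varepsilon^{1+\alpha}+\varepsilon^\beta)=O(\eta^2),$$

which is (3.2) with $v=0$ and $r=\eta$. □
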